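# CONVERSE THEOREMS FOR THE POTENTIAL REDUCTION METHOD FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the potential reduction method for generalized Nash equilibrium problems assumes that the Newton matrix is nonsingular at all interior points, which is usually verified through a $P_0$-condition. We ask whether this assumption can be weakened if convergence is required only from almost every starting point. For linear-quadratic games whose Newton matrix is not singular everywhere, and for centering parameters bounded away from zero, it cannot. One singular interior point produces an open set of starting points from which the method converges to, or breaks down at, a nonsolution. This happens for every game with scalar strategies, a nonsingular pseudo-gradient Jacobian, and two independent shared linear constraints with positive coefficients. For nonlinear games we prove a converse after a perturbation of the data; if the constraints are affine, it suffices to add linear terms to the objectives. For affine constraints, a sufficiently large weight in the potential function, and a nondegenerate violation of the $P_0$-condition, an antigradient safeguard also fails for an open set of linear costs and right-hand sides.

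**Key words.** generalized Nash equilibrium problem, interior-point method, potential reduction, $P_0$-matrix, global convergence

**AMS subject classifications.** 90C33, 90C51, 91A10, 65K05

## 1. Introduction.

In a generalized Nash equilibrium problem (GNEP), each player $\nu=1,\dots,N$ chooses a block $x^\nu$ of a vector $x\in\mathbb R^n$. Given the remaining blocks $x^{-\nu}$, this player solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le 0. \tag{1.1}$$

An equilibrium is a point at which all $N$ problems are solved simultaneously. Two assumptions are in force throughout:

A1. $\theta_\nu$ and the components of $g^\nu$ are convex in $x^\nu$.

A2. $\theta_\nu$ and $g^\nu$ are of class $C^3$.

Dreves, Facchinei, Kanzow, and Sagratella [4] solve the KKT system of (1.1) by the potential reduction method of Monteiro and Pang [9]. They prove global convergence when the Newton matrix is nonsingular at every interior point, and they derive this property from a $P_0$-condition. The method was later extended to quasi-variational inequalities [6] and used as the global phase of a hybrid algorithm [3]. The nonsingularity assumption itself is well understood. For linear complementarity problems it is equivalent to the $P_0$-property [7], and Dreves and Sagratella [5] characterize it for quasi-variational inequalities.

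These results do not say whether the method *needs* the assumption. The singular points typically form a null set, which a discrete iteration could simply step over, and the method was very robust in the experiments of [4]. One might therefore expect convergence from almost every starting point on a much larger class of games.

Newton methods with a line search are known to fail on particular problems. The classical examples are due to Powell [10] and, for interior-point methods, to Wächter and Biegler [12]. Byrd, Marazzi, and Nocedal [2] analyze the mechanisms behind them. To our knowledge, however, the problems on which the potential reduction method fails from an open set of starting points have not been characterized.

We give such a characterization for linear-quadratic games whose Newton matrix is not singular everywhere. With centering parameters bounded away from 0 and 1, the conclusion of the convergence theorem of [4] holds on a dense set of starting points if and only if its nonsingularity assumption holds (Theorem 3.3). This is true for each individual game, whatever its linear cost terms and right-hand sides. The proof also gives a necessary condition for nonlinear games, which fails for scalar players sharing two independent resource constraints (Corollary 3.5).

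The starting points in these results are badly centered, and the implementation in [4] has a gradient safeguard that is absent from the theory. We therefore examine both possible remedies. After the addition of large linear costs, the method can fail from well-centered points, and in one example from the initialization used in [4]. The safeguard can fail as well, because the potential function can have local minimizers.

Section 2 recalls the method. Section 3 treats a fixed game, section 4 games with large linear costs, and section 5 the safeguard.

We write $JH$ for the Jacobian of a map $H$, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\circ$ for the componentwise product. A square matrix $M$ is a $P_0$-matrix if all principal minors $\det M_{\alpha\alpha}$ are nonnegative; the empty minor equals 1. In proofs, $C$ denotes a positive constant that may change from line to line.

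## 2. The potential reduction method.

We list all constraints as $g=(g_1,\dots,g_m)$, so that a shared constraint appears once for each player subject to it. Let $A_j(x)$ be the $j$th row of $A(x):=Jg(x)$. Let $E_j(x)\in\mathbb R^n$ agree with $\nabla g_j(x)$ in the block of the player who owns constraint $j$ and vanish elsewhere. With $E=(E_1,\dots,E_m)$ and $z=(x,\lambda,w)$, put

$$F(x,\lambda):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N+E(x)\lambda,\qquad H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ \lambda\circ w\end{pmatrix}.$$

A *solution* is a zero of $H$ in $Z:=\{z\mid\lambda\ge0,\ w\ge0\}$. By A1, its $x$-part is an equilibrium. The method works in the open set

$$Z_I:=\{z\mid \lambda>0,\ w>0,\ g(x)+w>0\}$$

with the potential function

$$\psi(z):=\zeta\log\|H(z)\|^2-\sum_{j=1}^m\log(g_j(x)+w_j)-\sum_{j=1}^m\log(\lambda_jw_j),\qquad\zeta>m.$$

Let $a:=(0,\mathbf 1,\mathbf 1)$ and $\mu(z):=a^TH(z)/(2m)$.

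**ALGORITHM 2.1** (see [4, Algorithm 4.1]).

(S.0) Choose $z^0\in Z_I$ and $\beta,\gamma\in(0,1)$, and set $k:=0$.

(S.1) Choose $\sigma_k\in[0,1)$ and $\eta_k\ge0$. Find $d^k$ with $\nabla\psi(z^k)^Td^k<0$ and
$$\|JH(z^k)d^k+H(z^k)-\sigma_k\mu(z^k)a\|\le\eta_k\|H(z^k)\|.$$

(S.2) Let $t_k$ be the largest number in $\{1,\beta,\beta^2,\dots\}$ with
$$z^k+t_kd^k\in Z_I,\qquad\psi(z^k+t_kd^k)\le\psi(z^k)+\gamma t_k\nabla\psi(z^k)^Td^k. \tag{2.1}$$

(S.3) Set $z^{k+1}:=z^k+t_kd^k$, increase $k$, and return to (S.1).

The *exact method* has $\eta_k=0$ for all $k$. If (S.1) cannot be carried out, the run *breaks down*, and we regard the sequence as constant from then on.

The method *stalls* from $z^0$ if every run starting at $z^0$ stays in a compact subset of $Z_I$. Since $H$ has no zero in $Z_I$, the residuals $\|H(z^k)\|$ of such a run are bounded away from zero. The following result excludes this behavior.

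**THEOREM 2.2** (see [4, Theorems 4.3 and 4.10]). *Let $JH$ be nonsingular on $Z_I$, $\limsup\sigma_k<1$, and $\eta_k\to0$. Then Algorithm 2.1 does not break down, and every accumulation point of $\{z^k\}$ is a solution. The sequence is bounded if, in addition,*

(B) *$\|\max\{0,g(x)\}\|\to\infty$ as $\|x\|\to\infty$, and for each $x$ and $\nu$ there is a vector $d^\nu$ with $\nabla_{x^\nu}g^\nu_j(x)^Td^\nu<0$ whenever $g^\nu_j(x)\ge0$.*

The Newton matrix is

$$JH(z)=\begin{pmatrix}J_xF&E&0\\ A&0&I\\ 0&\operatorname{diag}(w)&\operatorname{diag}(\lambda)\end{pmatrix}.$$

Eliminating the last two blocks of unknowns shows that it is singular at $z\in Z_I$ if and only if

$$\Delta(D):=\det\Big(J_xF+\sum_jD_jE_jA_j\Big) \tag{2.2}$$

vanishes at $D_j=\lambda_j/w_j$. If $J_xF$ is nonsingular, then

$$\Delta(D)=\det(J_xF)\sum_{\alpha}\det(M_{\alpha\alpha})\prod_{j\in\alpha}D_j,\qquad M(x,\lambda):=A\,(J_xF)^{-1}E. \tag{2.3}$$

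Thus $JH(z)$ is nonsingular when $M$ is a $P_0$-matrix, which is [4, Theorem 4.6]. The next lemma traces any violation of this condition to a single constraint.

**LEMMA 2.3.** *Let $Q$ be a square matrix, and suppose that $\Delta(D)=\det(Q+\sum_jD_jE_jA_j)$ has coefficients of both signs. Then there are an index $i$ and numbers $D_j>0$, $j\ne i$, such that*

$$K:=Q+\sum_{j\ne i}D_jE_jA_j\ \text{ is nonsingular}\quad\text{and}\quad\pi:=A_iK^{-1}E_i<0.$$

*In particular, $\Delta(D)=0$ for $D_i=-1/\pi>0$.*

*Proof.* The polynomial $\Delta$ is affine in each variable. If the monomial indexed by $\alpha$ occurs in $\Delta$, it dominates when $D_j=\tau$ for $j\in\alpha$, $D_j=1/\tau$ otherwise, and $\tau\to\infty$. Hence $\Delta(D^-)<0<\Delta(D^+)$ for some positive vectors $D^\pm$.

Pass from $D^-$ to $D^+$ one coordinate at a time. After a small perturbation of $D^\pm$, the polynomial is nonzero at all intermediate vectors, so it changes sign in one step, say in coordinate $i$. On that line,

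$$\Delta=\det K+D_i\,A_i\operatorname{adj}(K)E_i.$$

A sign change at a positive value of $D_i$ means that these two coefficients are nonzero and have opposite signs. ∎

## 3. Failure on a fixed game.

### 3.1. Traps.

The following boundary points of $Z_I$ are responsible for the failure.

**DEFINITION 3.1.** *A point $\bar z=(\bar x,\bar\lambda,\bar w)\in Z$ is a* trap *if $g(\bar x)+\bar w>0$ and there is an index $i$ such that*

(a) *$\bar\lambda_i=\bar w_i=0$, and $\bar\lambda_j\bar w_j>0$ for $j\neq i$;*

(b) *the matrix $K:=J_xF+\sum_{j\ne i}(\bar\lambda_j/\bar w_j)E_jA_j$ is nonsingular and $\pi:=A_iK^{-1}E_i<0$, all derivatives being evaluated at $\bar z$.*

Near a trap, the centering term asks for a larger product $\lambda_iw_i$. Condition (b) says that raising $\lambda_i$ lowers $w_i$ when the other components of $H$ are held fixed, so the product cannot grow much. The line search, in turn, allows the other components to change only in proportion to that growth.

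**THEOREM 3.2.** *Let $\bar z$ be a trap and $\underline\sigma>0$. Then there are $\bar\eta>0$ and a neighborhood $V$ of $\bar z$ with the following property. If $z^0\in V\cap Z_I$, and if $\sigma_k\ge\underline\sigma$ and $\eta_k\le\bar\eta$ for all $k$, then $\sum_kt_k<\infty$ and $\{z^k\}$ converges to a point of $Z_I$. In particular, the method stalls.*

*Proof.* Put $v(z):=\lambda_iw_i$ and $\delta(z):=\|z-\bar z\|$. The row of $JH(\bar z)$ belonging to $v$ is zero. The other rows of $JH(\bar z)d=0$ give

$$d_w=-Ad_x,\qquad d_{\lambda_j}=(\bar\lambda_j/\bar w_j)A_jd_x\quad(j\ne i),\qquad Kd_x+E_id_{\lambda_i}=0.$$

The kernel is therefore spanned by a vector $\hat d$ with $\hat d_{\lambda_i}=1$ and $\hat d_{w_i}=\pi<0$. It meets the cone $\{d\mid d_{\lambda_i}\ge0,\ d_{w_i}\ge0\}$ only at zero. This cone contains $Z-\bar z$, so

$$\delta(z)\le C\|H(z)-H(\bar z)\|\qquad\text{for }z\in Z\text{ near }\bar z. \tag{3.1}$$

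*Step 1: The length of one step.* Since $\mu(\bar z)>0$, we may set $\bar\eta:=\underline\sigma\mu(\bar z)/(4\|H(\bar z)\|)$. Consider an accepted step $s=td$ from a point $z\in Z_I$ near $\bar z$. Write $z^+=z+s$, $v=v(z)$, $\delta=\delta(z)$, and

$$\ell:=w_is_{\lambda_i}+\lambda_is_{w_i},\qquad q:=-s_{\lambda_i}s_{w_i}.$$

Then $v(z^+)=v+\ell-q$. By (S.1), the vector $JH(z)d$ is bounded, and its $v$-component is at least $\underline\sigma\mu(\bar z)/2$. That component equals $\ell/t$. Hence $\ell>0$ and

$$t+\|JH(z)s\|\le C\ell\le C\delta\|s\|. \tag{3.2}$$

It follows that $\|JH(\bar z)s\|\le C\delta\|s\|$. Thus $s/\|s\|$ is within $O(\delta)$ of $\pm\hat d/\|\hat d\|$, and for small $\delta$ we obtain

$$\|s\|^2\le Cq. \tag{3.3}$$

Since $v(z^+)>0$, we have $q<v+\ell\le\delta^2+\delta\|s\|$. Together with (3.3), this gives

$$\|s\|\le C\delta. \tag{3.4}$$

Taylor's theorem, (3.2), and (3.3) now yield

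$$t+\|s\|^2+\|H(z^+)-H(z)\|\le C(\ell+q). \tag{3.5}$$

*Step 2: The Armijo test.* We can write $\psi(z)=p(H(z))-\log v(z)$, where $p$ is smooth near $H(\bar z)$. By (3.2), $\nabla\psi(z)^Ts\le C\ell-\ell/v$. Therefore (2.1) and (3.5) imply

$$\frac{\ell-q}{v}\ \ge\ \log\frac{v(z^+)}{v}\ \ge\ \frac{\gamma\ell}{v}-C(\ell+q).$$

Multiply by $v$ and use $2\ell=(\ell+q)+(\ell-q)$ to get

$$(1-\gamma/2)(\ell-q)\ge(\gamma/2-Cv)(\ell+q).$$

Since $v\le\delta^2$, we have $\ell-q\ge\gamma(\ell+q)/4$ for small $\delta$. Inserting this in (3.5) gives

$$t+\|s\|^2+\|H(z^+)-H(z)\|\le C\,\big(v(z^+)-v(z)\big). \tag{3.6}$$

*Step 3: Confinement.* Put $\delta_k:=\delta(z^k)$, and choose $\varepsilon>0$ so that all estimates above hold for $\delta\le\varepsilon$. If $\delta_0,\dots,\delta_{k+1}\le\varepsilon$, then summing (3.6) gives

$$\|H(z^{k+1})-H(z^0)\|\le Cv(z^{k+1})\le C\delta_{k+1}^2.$$

By (3.1), $\delta_{k+1}\le C_1(\delta_0+\delta_{k+1}^2)$ with a fixed constant $C_1\ge1$. Decrease $\varepsilon$ so that $C_1\varepsilon\le1/2$. Then $\delta_{k+1}\le2C_1\delta_0$.

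If $\delta_0$ is small enough, the bound $\delta_k\le2C_1\delta_0$ and (3.4) ensure $\delta_{k+1}\le\varepsilon$. By induction, $\delta_k\le2C_1\delta_0$ for all $k$. Since also $v(z^k)\ge v(z^0)>0$, the iterates stay in a compact subset of $Z_I$.

*Step 4: Convergence.* By (3.6), the stepsizes are summable, $z^{k+1}-z^k\to0$, and $\{H(z^k)\}$ converges. The accumulation points thus form a connected subset of one fiber of $H$.

The components of $H$ other than $v$, together with $\lambda_i$, are local $C^2$ coordinates at $\bar z$, because $\hat d_{\lambda_i}\ne0$. In these coordinates, $\partial^2v/\partial\lambda_i^2=2\pi<0$ at $\bar z$. Hence each fiber of $H$ has at most two points near $\bar z$, and $\{z^k\}$ converges. ∎

The proof applies to any stepsize rule that enforces (2.1). It does not use the block structure of $E$, so it also covers the KKT systems of quasi-variational inequalities considered in [6].

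### 3.2. Linear-quadratic games.

A game is *linear-quadratic* if its objectives are quadratic and its constraints are affine. The matrices $J_xF$, $A$, and $E$ are then constant. For this class we obtain the converse of Theorem 2.2.

**THEOREM 3.3.** *Consider a linear-quadratic game for which $JH$ is nonsingular at some point of $Z_I$. Apply the exact method with any $\zeta>m$, any $\beta,\gamma\in(0,1)$, and any fixed sequence $\{\sigma_k\}$ satisfying $0<\inf\sigma_k\le\sup\sigma_k<1$. The following are equivalent:*

(a) *$JH$ is nonsingular on $Z_I$.*

(b) *For every $z^0\in Z_I$, the run does not break down and all its accumulation points are solutions.*

(c) *The conclusion of* (b) *holds for a dense set of starting points.*

*If $J_xF$ is nonsingular, these statements are equivalent to*

(d) *$M$ is a $P_0$-matrix.*

*If they fail, there is a nonempty open set of starting points from which $\{z^k\}$ converges to a nonsolution.*

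*Proof.* Theorem 2.2 shows that (a) implies (b), and (b) trivially implies (c).

Suppose that (a) fails. The polynomial (2.2) does not depend on $z$, is not identically zero, and vanishes at a positive vector. It therefore has coefficients of both signs. Take $i$ and $D_j$, $j\ne i$, from Lemma 2.3. Since $\pi\ne0$, we have $A_i\ne0$, so there is a point $\bar x$ with $g_i(\bar x)>0$. Set

$$\bar\lambda_i=\bar w_i=0,\qquad\bar w_j=1+|g_j(\bar x)|,\quad\bar\lambda_j=D_j\bar w_j\quad(j\ne i).$$

This point is a trap, and each of its open neighborhoods meets $Z_I$ in a nonempty open set. Theorem 3.2 proves the last assertion and shows that (c) fails.

Finally, (d) implies (a) by (2.3). If (d) fails, then $\Delta$ has a positive zero $D$ by Lemma 2.3. Every positive vector $D$ occurs as the vector of ratios $\lambda_j/w_j$ at a point of $Z_I$, so (a) fails. ∎

### 3.3. Nonlinear games and shared constraints.

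For an arbitrary game, the $P_0$-condition at $\lambda=0$ remains necessary on the violated constraints.

**THEOREM 3.4.** *Let $J_xF(\bar x,0)$ be nonsingular, and put $\alpha:=\{j\mid g_j(\bar x)>0\}$. If $M(\bar x,0)_{\alpha\alpha}$ is not a $P_0$-matrix, then the game has a trap. Hence the exact method with $\inf\sigma_k>0$ stalls from a nonempty open set of starting points.*

*Proof.* Apply Lemma 2.3 to $Q=J_xF(\bar x,0)$ and the constraints in $\alpha$. This gives $i\in\alpha$, numbers $D_j>0$ for $j\in\alpha\setminus\{i\}$, and a matrix $K$. For $\varepsilon>0$, set $\bar\lambda_i=\bar w_i=0$ and

$$\bar\lambda_j=\varepsilon\quad(j\ne i),\qquad\bar w_j=\varepsilon/D_j\quad(j\in\alpha\setminus\{i\}),\qquad\bar w_j=1+|g_j(\bar x)|\quad(j\notin\alpha).$$

Then $g(\bar x)+\bar w>0$, and the matrix in Definition 3.1(b) tends to $K$ as $\varepsilon\to0$. We obtain a trap for small $\varepsilon$. ∎

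**COROLLARY 3.5.** *Suppose that each player controls one variable and that all players share two constraints $h_1\le0$ and $h_2\le0$; further constraints are allowed. Let $\bar x$ violate both. If $J_xF(\bar x,0)$ is nonsingular and $\nabla h_1(\bar x),\nabla h_2(\bar x)$ are linearly independent with positive entries, then the game has a trap.*

*Proof.* Write $Jh(\bar x)=(h_{l\nu})$ and $P:=Jh(\bar x)J_xF(\bar x,0)^{-1}$. Since $P$ has rank two, there are players $\nu\ne\nu'$ with

$$\omega:=P_{1\nu}P_{2\nu'}-P_{1\nu'}P_{2\nu}\ne0.$$

Take player $\nu$'s copy of $h_1$ and player $\nu'$'s copy of $h_2$. The corresponding principal minor of $M(\bar x,0)$ is $h_{1\nu}h_{2\nu'}\omega$. Exchanging the players gives $-h_{1\nu'}h_{2\nu}\omega$. One of these minors is negative, and Theorem 3.4 applies. ∎

Two linear constraints with positive coefficients are both violated at $\bar x=\tau\mathbf 1$ for large $\tau$. The corollary therefore covers games as simple as

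$$\min_{x_\nu}\ \tfrac12(x_\nu-2)^2\quad\text{s.t.}\quad x_1+2x_2\le3,\quad2x_1+x_2\le3\qquad(\nu=1,2).$$

It also covers the river basin pollution game [8], a standard test problem.

*Remark* 3.6. This is consistent with the good numerical results in [4]. There, all copies of a shared constraint receive the same initial multiplier and slack, and exact Newton steps preserve these equalities. Suppose that $J_xF$ is positive definite and that every constraint is affine and is either shared by all players or depends only on its owner's variables. At such symmetric points, $\sum_jD_jE_jA_j$ is positive semidefinite. The Newton iterates thus remain in a set on which $JH$ is nonsingular, and this set has measure zero as soon as one constraint is shared.

## 4. Failure under large linear costs.

Starting points near a trap have one very small product $\lambda_iw_i$. We now describe a second mechanism, which needs neither poor centering nor a lower bound on $\sigma_k$.

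For $c\in\mathbb R^n$ and $b\in\mathbb R^m$, let $G(c,b)$ be the game obtained by adding $(c^\nu)^Tx^\nu$ to $\theta_\nu$ and $b$ to $g$. This replaces $H$ by $H+(c,b,0)$ and leaves $JH$ and $M$ unchanged. The $P_0$-condition therefore holds for all of these games or for none.

### 4.1. Dead ends.

For $f\in\mathbb R^n\setminus\{0\}$, put $\hat f:=(f,0,0)$.

**DEFINITION 4.1.** *A nonempty compact set $\Gamma\subset Z_I$ is a* dead end *for $f$ if*

(a) *$\Gamma$ is a relatively open subset of $H^{-1}(L)$ for some ray $L=\{y-\tau\hat f\mid\tau\ge0\}$;*

(b) *at each point of $\Gamma$, the conditions $Ad=0$ and $J_xFd\in\mathbb Rf$ imply $d=0$.*

Condition (b) is automatic when $A$ has full column rank.

**THEOREM 4.2.** *Let $\Gamma$ be a dead end for $f$. There are $\rho\ge0$, $R_0>0$, and a neighborhood $V$ of $\Gamma$ with the following property. For all $R\ge R_0$ and all choices of $\sigma_k\in[0,1)$, the exact method applied to $G(Rf,\rho\mathbf 1)$ stalls from every point of $V$. If the constraints are affine, one can take $\rho=0$.*

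*Proof.* In this proof, $H$ and $g$ belong to the original game and $\psi$ to the perturbed one. Define

$$q(z,s):=-\sum_{j=1}^m\frac{s_{\lambda_j}s_{w_j}}{\lambda_jw_j}.$$

Suppose that $z\in\Gamma$, $s\ne0$, and $JH(z)s\in\mathbb R\hat f$. The last block row gives $q(z,s)=\sum_j(s_{w_j}/w_j)^2$. If this vanished, then $s_w=s_\lambda=0$, and Definition 4.1(b) would force $s_x=0$. So $q(z,s)>0$. By compactness, there are $c_0,\delta,\varepsilon>0$ such that

$$q(z,s)\ge c_0\|s\|^2 \tag{4.1}$$

whenever $z\in U:=\{z\mid\operatorname{dist}(z,\Gamma)\le2\delta\}$ and $\|JH(z)s+\tau\hat f\|\le\varepsilon\tau$ for some $\tau\ge0$. We take $\delta$ so small that $U\subset Z_I$ and $U\cap H^{-1}(L)=\Gamma$.

Let $S:=\sqrt{(m+1)/c_0}$, and let $\Lambda$ bound the norms of the Hessians of the $g_j$ within distance $S$ of $U$. Fix $\rho:=2m\Lambda/c_0$. For affine constraints, we take $\Lambda=\rho=0$. The constants below may depend on $\rho$, but not on $R$ or $\sigma_k$.

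Consider an accepted step $s=td$ from $z\in U$. Since $\mu$ does not depend on $R$,

$$JH(z)s=-tR\hat f+O(t). \tag{4.2}$$

Hence (4.1) holds for large $R$. The last block of (4.2) gives

$$0<\sum_j\frac{\lambda_j^+w_j^+}{\lambda_jw_j}\le m+Ct-q(z,s). \tag{4.3}$$

As $t\le1$, it follows that $\|s\|\le C$. Then (4.2) gives $t\le C/R$, and a second use of (4.3) gives $\|s\|\le S$ for large $R$.

We now estimate the changes in the three terms of $\psi$. The perturbed residual has norm at least $R\|f\|/2$, and it changes by at most $C(tR+\|s\|^2)\le C$. The first term therefore changes by at least $-C(t+\|s\|^2/R)$.

Each $g_j+\rho+w_j$ is at least $\rho$, is bounded away from zero on $U$, and increases by at most $Ct+\Lambda\|s\|^2$. Since $\log(1+\tau)\le\tau$, the second term changes by at least $-Ct-c_0\|s\|^2/2$.

By (4.1) and (4.3), the third term changes by at least $c_0\|s\|^2-Ct$. Because $\psi$ decreases, we conclude that

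$$0\ge(c_0/2-C/R)\|s\|^2-Ct.$$

For large $R$, this inequality, (4.2), and Taylor's theorem yield

$$\|s\|^2\le Ct\le C/R,\qquad H(z^+)-H(z)=-tR\hat f+O(t). \tag{4.4}$$

Suppose that $z^0,\dots,z^k\in U$, and put $\tau_k:=R\sum_{l<k}t_l$. Summing (4.4) gives

$$H(z^k)-H(z^0)=-\tau_k\hat f+O(\tau_k/R).$$

The left-hand side is bounded, so $\tau_k\le C$. Consequently,

$$\operatorname{dist}(H(z^k),L)\le\operatorname{dist}(H(z^0),L)+C/R. \tag{4.5}$$

On the compact shell $\delta\le\operatorname{dist}(z,\Gamma)\le2\delta$, the distance from $H(z)$ to $L$ has a positive lower bound. If $z^0$ is close to $\Gamma$ and $R$ is large, (4.5) prevents the iterates from entering this shell. By (4.4), the steps are too short to jump over it. All iterates therefore remain in $U$. ∎

*Example* 4.3. Consider the two-player game

$$\min_{x_\nu}\ 2x_\nu^2+Rx_\nu\quad\text{s.t.}\quad y_\nu-1\le0,\quad-y_\nu-1\le0,\qquad y_\nu:=x_\nu-2x_{3-\nu}.$$

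The objectives are separable and strongly convex, and condition (B) holds. Feasible points satisfy $|x_\nu|\le1$. For $R>4$, both lower bounds must therefore be active at an equilibrium, and the unique equilibrium is $(1,1)$.

For $x^0=0$, the initialization in [4, section 5.3] gives $\lambda^0=w^0=10\cdot\mathbf 1$. With $R=0$ we have $H(z^0)=(0,9\cdot\mathbf 1,100\cdot\mathbf 1)$. Let $f=(1,1)$, and let the ray $L$ start at $H(z^0)$. On $H^{-1}(L)\cap Z_I$, the slacks are $10\mp y_\nu$, the multipliers are $100/(10\mp y_\nu)$, and

$$F_\nu=4x_\nu+\frac{200\,y_\nu}{100-y_\nu^2}.$$

The fraction is increasing on $(-10,10)$, and $y_1-y_2=3(x_1-x_2)$. Thus $F_1=F_2$ forces $y_1=y_2=:y$ and $x_1=x_2=-y$. Then

$$F_\nu=\frac{4y(y^2-50)}{100-y^2},$$

which is nonpositive exactly for $y\in(-10,-\sqrt{50}\,]\cup[0,\sqrt{50}\,]$. The arc $0\le y\le\sqrt{50}$ contains $z^0$ and is a dead end, since $A$ has full column rank.

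For all large $R$, the exact method thus stalls from this standard starting point and from all nearby points, whatever centering parameters are used.

### 4.2. A converse for nonlinear games.

Dead ends arise at fold singularities of $H$. In continuous time, these correspond to the singular points studied by Rabier [11].

**THEOREM 4.4.** *Suppose that $\bar\lambda>0$, that $J_xF(\bar x,\bar\lambda)$ is nonsingular, and that $M(\bar x,\bar\lambda)$ is not a $P_0$-matrix.*

(a) *If the constraints are affine, there is a vector $c$ such that the exact method applied to $G(c,0)$ stalls from a nonempty open set, for all choices of $\sigma_k\in[0,1)$.*

(b) *For general constraints, the same holds for some game $G(c,b)$, possibly after adding to one objective an arbitrarily small multiple of a cubic polynomial that is linear in that player's variables.*

*Proof.* Take $i$, $K$, $\pi$, and $D$ from Lemma 2.3, with $Q=J_xF(\bar x,\bar\lambda)$ and $D_i=-1/\pi$. Set $\bar w_j:=\bar\lambda_j/D_j$. The right and left kernels of $K+D_iE_iA_i$ are spanned by $d:=K^{-1}E_i$ and $u:=K^{-T}A_i^T$, and

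$$A_id=u^TE_i=\pi\ne0. \tag{4.6}$$

Hence the right and left kernels of $JH(\bar z)$ are spanned by

$$\hat d=\big(d,\ D\circ Ad,\ -Ad\big),\qquad\xi=\big(u,\ D\circ E^Tu,\ -\operatorname{diag}(\bar w)^{-1}E^Tu\big).$$

Put $\kappa:=\xi^TH''(\bar z)[\hat d,\hat d]$. We first arrange that $\bar z\in Z_I$ and $\kappa\ne0$.

In case (a), $J_xF$ does not depend on $\lambda$. Each pair $(\bar\lambda_j,\bar w_j)$ can thus be rescaled without changing $D$, $d$, or $u$. Moreover,

$$\kappa=\kappa_0+2\sum_j\frac{D_j(u^TE_j)(A_jd)^2}{\bar w_j},$$

where $\kappa_0$ is independent of the scaling. By (4.6), the $i$th summand is nonzero. We can therefore choose $\bar w>\max\{0,-g(\bar x)\}$ with $\kappa\ne0$.

In case (b), add constants to $g$ so that $\bar z\in Z_I$. Let $\nu$ own constraint $i$; then $u^\nu\ne0$ by (4.6). Also $d^{-\nu}\ne0$, since otherwise A1 would give

$$0=d^T(K+D_iE_iA_i)d\ge D_i(A_id)^2>0.$$

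If $\kappa=0$, add the term

$$\varepsilon\,(u^\nu)^Tx^\nu\,\big((d^{-\nu})^T(x^{-\nu}-\bar x^{-\nu})\big)^2$$

to $\theta_\nu$. This preserves A1, $H(\bar z)$, and $JH(\bar z)$, and it changes $\kappa$ by $2\varepsilon\|u^\nu\|^2\|d^{-\nu}\|^4$.

Replacing $(u,\xi)$ by $(-u,-\xi)$ if necessary, assume that $\kappa<0$. We claim that $\{\bar z\}$ is a dead end for $f:=-u$. Suppose that $z^l\to\bar z$, $z^l\ne\bar z$, and $H(z^l)=H(\bar z)-\tau_l\hat f$ with $\tau_l\ge0$. With $s^l:=z^l-\bar z$, multiplication by $\xi^T$ gives

$$\tau_l\|u\|^2=\tfrac12\,\xi^TH''(\bar z)[s^l,s^l]+o(\|s^l\|^2).$$

Thus $\tau_l=O(\|s^l\|^2)$, so $JH(\bar z)s^l=O(\|s^l\|^2)$, and $s^l/\|s^l\|$ approaches the line $\mathbb R\hat d$. The right-hand side is then eventually negative, a contradiction. This proves Definition 4.1(a).

If $Ah=0$ and $J_xFh=\tau f$, then $JH(\bar z)(h,0,0)=\tau\hat f$. Multiplication by $\xi^T$ gives $\tau=0$, and hence $h=0$. This proves Definition 4.1(b), and Theorem 4.2 completes the proof. ∎

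For affine constraints and everywhere nonsingular $J_xF$, Theorems 2.2 and 4.4 give another equivalence. The matrix $M$ is a $P_0$-matrix everywhere if and only if the exact method with $\sup\sigma_k<1$ stalls from no nonempty open set in any of the games $G(c,0)$.

*Remark* 4.5. In case (a) we may instead choose $\bar w_j=D_j^{-1/2}$ and $\bar\lambda_j=D_j^{1/2}$, rescale the $i$th pair slightly if $\kappa=0$, and add constants to $g$ so that $g(\bar x)+\bar w=\mathbf 1$. For suitable $(c,b)$, the method then stalls from points at which all components of $g(x)+w$ and $\lambda\circ w$ are as close to 1 as we wish.

## 5. The antigradient safeguard.

The implementation in [4, section 5.3] uses $\zeta=2m$. It accepts the exact Newton direction only if

$$\nabla\psi(z)^Td\le-10^{-8}\|d\|^{2.1}, \tag{5.1}$$

and it otherwise takes $d=-\nabla\psi(z)$. We call this the *safeguarded method*. The preceding theorems do not apply to it. Under the $P_0$-condition, $\psi$ has no stationary point, because the Newton direction is a descent direction. A nondegenerate violation of the condition creates local minimizers for suitable data.

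**THEOREM 5.1.** *Let the constraints be affine and $\zeta>m+\frac12$. Suppose that, at some point $\bar x$, the matrix $J_xF$ is nonsingular and*

$$\det M_{\alpha\alpha}<0<\det M_{\alpha'\alpha'},\qquad\alpha'=\alpha\setminus\{i\}, \tag{5.2}$$

*for some index set $\alpha$ and some $i\in\alpha$. Then there is a nonempty open set of pairs $(c,b)$ for which the potential function of $G(c,b)$ has a local minimizer in $Z_I$. For each such pair, the safeguarded method stalls from a nonempty open set.*

*Proof.* Set $\bar\lambda_j=1$ for $j\in\alpha'$ and $\bar w_j=1$ for $j\notin\alpha$, and let all other multipliers and slacks be zero. Choose $(\bar c,\bar b)$ so that $\bar z$ solves $G(\bar c,\bar b)$.

For nearby data, every solution near $\bar z$ has $w_{\alpha'}=0$ and $\lambda_j=0$ for $j\notin\alpha$. Since $J_xF$ and $M_{\alpha'\alpha'}$ are nonsingular, the implicit function theorem expresses its remaining components through $(\lambda_i,c,b)$. In particular, $w_i=\varphi(\lambda_i,c,b)$, where at the base point

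$$\varphi=0,\qquad\frac{\partial\varphi}{\partial\lambda_i}=\frac{\det M_{\alpha\alpha}}{\det M_{\alpha'\alpha'}}<0,\qquad\frac{\partial\varphi}{\partial b_i}=-1.$$

Thus $\bar z$ is the only solution of $G(\bar c,\bar b)$ in a small closed ball $B$ around $\bar z$. For nearby data with $\varphi(0,c,b)<0$, there is no solution in $B$. These data form an open set $\Omega$ with $(\bar c,\bar b)$ in its closure.

There is $\delta>0$ such that $\|H\|\ge\delta$ on $\partial B\cap Z$ for all data near $(\bar c,\bar b)$. Each component of $H$ is at most $\|H\|$, so

$$\psi\ge\psi_*:=2(\zeta-m)\log\delta\qquad\text{on }\partial B\cap Z_I.$$

For the base data, consider $z_\tau:=\bar z+\tau(0,\mathbf 1,\mathbf 1)$ with $\tau>0$. Here $\|H(z_\tau)\|=O(\tau)$, the middle block of $H$ equals $\tau\mathbf 1$, $\lambda_iw_i=\tau^2$, and $\lambda_jw_j\ge\tau$ for $j\ne i$. Hence

$$\psi(z_\tau)\le(2\zeta-2m-1)\log\tau+O(1)\longrightarrow-\infty\qquad(\tau\downarrow0).$$

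Fix $\tau$ with $z_\tau\in B$ and $\psi(z_\tau)<\psi_*$. This inequality persists for $(c,b)\in\Omega$ close to $(\bar c,\bar b)$.

For such data, $\|H\|$ is bounded above and away from zero on $B\cap Z$. The sublevel sets of $\psi$ in $B\cap Z_I$ are therefore compact. So $\psi$ attains its minimum $\psi_{\min}<\psi_*$ over $B\cap Z_I$ on a compact set $\mathcal M\subset\operatorname{int}B$.

The rest is the usual capture argument; cf. [1]. For small $\varepsilon>0$, the sets

$$V_\varepsilon:=\{z\in B\cap Z_I\mid\psi(z)<\psi_{\min}+\varepsilon\}$$

are open and relatively compact in $Z_I$, and they shrink to $\mathcal M$ as $\varepsilon\to0$. A direction satisfying (5.1) obeys $\|d\|^{1.1}\le10^8\|\nabla\psi(z)\|$. Since $\nabla\psi=0$ on $\mathcal M$, both kinds of search direction are uniformly small on $V_\varepsilon$ when $\varepsilon$ is small. A step from $V_\varepsilon$ then stays in $B$ and decreases $\psi$, so it stays in $V_\varepsilon$. ∎

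Condition (5.2) holds whenever $M$ is not a $P_0$-matrix and has no vanishing principal minor: take a minimal set $\alpha$ with a negative minor.

The failure in Theorem 5.1 need not come from a lack of equilibria. In Example 4.3, the two upper bounds satisfy (5.2), and the data constructed in the proof restrict each $y_\nu$ to an interval of length close to 1. In the coordinates $y$, the equilibria are the fixed points of a continuous self-map of this rectangle, so they exist by Brouwer's theorem.

*Remark* 5.2. Theorem 5.1 is weaker than Theorem 3.3 in two respects. It requires (5.2), and it changes the data, possibly giving different right-hand sides to the copies of a shared constraint. We have not characterized the individual games on which the safeguarded method succeeds. Nor do we know whether Theorem 3.3 remains true when $\inf\sigma_k=0$.

## REFERENCES

[1] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, MA, 1999.

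[2] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[3] A. Dreves, F. Facchinei, A. Fischer, and M. Herrich, *A new error bound result for generalized Nash equilibrium problems and its algorithmic application*, Comput. Optim. Appl., 59 (2014), pp. 63–84.

[4] A. Dreves, F. Facchinei, C. Kanzow, and S. Sagratella, *On the solution of the KKT conditions of generalized Nash equilibrium problems*, SIAM J. Optim., 21 (2011), pp. 1082–1108.

[5] A. Dreves and S. Sagratella, *Nonsingularity and stationarity results for quasi-variational inequalities*, J. Optim. Theory Appl., 185 (2020), pp. 711–743.

[6] F. Facchinei, C. Kanzow, and S. Sagratella, *Solving quasi-variational inequalities via their KKT conditions*, Math. Program., 144 (2014), pp. 369–412.

[7] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

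[8] J. B. Krawczyk and S. Uryasev, *Relaxation algorithms to find Nash equilibria with economic applications*, Environ. Model. Assess., 5 (2000), pp. 63–73.

[9] R. D. C. Monteiro and J.-S. Pang, *A potential reduction Newton method for constrained equations*, SIAM J. Optim., 9 (1999), pp. 729–754.

[10] M. J. D. Powell, *A hybrid method for nonlinear equations*, in Numerical Methods for Nonlinear Algebraic Equations, P. Rabinowitz, ed., Gordon and Breach, London, 1970, pp. 87–114.

[11] P. J. Rabier, *Implicit differential equations near a singular point*, J. Math. Anal. Appl., 144 (1989), pp. 425–449.

[12] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.
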